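\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Rm}{R^{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Workload-Based Scheduling with Learning: Unbounded Flows, Heavy Traffic, and the Choice of the Learning Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a wireless downlink shared by long-lived flows and by short-lived flows whose peak rates are unknown. Liu, Ying and Srikant proved that \emph{workload-based scheduling with learning} (WSL) stabilizes this network when file sizes and arrivals are bounded and the learning period is long enough. We assume i.i.d.\ arrivals that leave a positive fraction of slots empty, and that each short-lived flow attains its peak rate with probability at least $p$ in every slot. We prove that WSL with an unlimited learning period, and with uniform or oldest-first tie-breaking, is throughput-optimal for all such traffic of finite mean. At distance $\epsilon$ from the boundary, under complete resource pooling and bounded third moments, oldest-first tie-breaking keeps the mean weighted backlog within an additive constant of the optimum over all policies. Uniform tie-breaking can lose a constant factor. For oldest-first, the learning period needed in the worst case is asymptotically $\log_{1/(1-p)}(1/\epsilon)$ for stability, and twice that for the constant gap.
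\end{abstract}

\section{Introduction}
A base station that serves many users over fading channels has to weigh good channels against large backlogs. For a fixed set of users, the MaxWeight algorithm \cite{TasEph} does this without any loss of throughput. Van de Ven, Borst and Shneer \cite{VanBorShn} showed that the guarantee fails when users arrive with finite files and leave after downloading them.

Liu, Ying and Srikant \cite{LiuYinSri} restored it with workload-based scheduling with learning (WSL). Each short-lived flow estimates its peak rate from the last $D$ slots, and the estimated workload of all such flows competes with the queues of the long-lived flows. Their main result \cite[Theorem 3]{LiuYinSri} states that, for traffic strictly inside the throughput region, WSL with a ``good'' tie-breaking rule and a sufficiently large $D$ is positive recurrent and has finite mean backlog. The proof needs bounded file sizes, bounded arrivals, finitely many flow classes and a finite $D$. It does not compare the backlog with that of other policies. The paper leaves two problems open: the extension to unbounded traffic, and the choice of $D$.

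Other throughput-optimal schedulers are known, for multichannel networks \cite{LiuYinSri10}, based on delays or ages \cite{SadVec,LiErySri}, and based on hybrid weights \cite{LanCheCai}. For short-lived flows alone, Ayesta et al.\ \cite{Aye} proved maximal stability of policies that serve users in their true best state, in a model with memoryless file sizes. They also showed that tie-breaking matters on the fluid scale. Kim et al.\ \cite{Kim} extended the stability result to Markov channels. Backlog optimality is best understood for a fixed set of users. There, under complete resource pooling, MaxWeight is heavy-traffic optimal \cite{Sto,ErySri}, and for bounded arrivals it is within $O(\log(1/\epsilon))$ of optimal at distance $\epsilon$ from the boundary \cite{HurVarMag}. With flow-level dynamics, the closest result we know is due to Li, Kong and Wang \cite{LiKonWan}. They obtain an $o(1/\epsilon)$ gap for load balancing among access points, with bounded files, a common peak rate and no long-lived flows, so that nothing has to be learned.

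We address both problems of \cite{LiuYinSri} for the two tie-breaking rules proposed there, uniform (WSLU) and oldest-first (WSLO, here without a cap on ages). Arrivals are i.i.d.\ and leave a positive fraction of slots empty. A short-lived flow attains its peak rate with probability at least $p$ in each slot. Write $q=1-p$ and $\ell=\log_{1/q}(1/\epsilon)$. Our results are as follows.
\begin{itemize}
\item WSLU and WSLO stabilize all traffic with relative slack $\epsilon$ once $D\geq \ell+O(\log\ell)$, including $D=\infty$. File sizes and arrivals need only a finite mean, and there may be infinitely many flow classes. The mean backlog is finite whenever the traffic has a finite second moment, a condition that every policy needs (Theorems \ref{thm:nc} and \ref{thm:stab}).

\item Under complete resource pooling, WSLO is heavy-traffic optimal if the squared traffic per slot is uniformly integrable and $Dq^D=o(\epsilon)$. If third moments are bounded and $D\geq 2\ell+O(\log \ell)$, its mean weighted backlog is within a constant, independent of $\epsilon$, of the optimum. The optimum is taken over all policies, even those that know the peak rates and the future (Theorem \ref{thm:ht}).

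\item An example shows that WSLO needs $D\geq\ell-O(1)$ for stability and $D\geq2\ell-O(1)$ for a constant gap. In the same example WSLU is not heavy-traffic optimal, whatever $D$ is (Proposition \ref{prop:ex}).
\end{itemize}

The proof in \cite{LiuYinSri} rests on the fact that a large workload means many flows, one of which is almost certainly at its peak rate. With unbounded files the workload can sit in a single flow, and a constant fraction of the slots can then be wasted however large the workload is. We charge these slots to the large files that cause them. For heavy traffic we start from the drift identity of \cite{Kin,ErySri} and from the idea of proving state-space collapse over fluid-scale windows \cite{Bra,Sto}. The additional step is to show that oldest-first tie-breaking clears old flows, including the large ones, within such a window.

\section{Basic Model}
{\bf Network Model:} Time is slotted, and one base station serves at most one flow per slot. In slot $t$ the link rates are revealed, a flow is served, and then new traffic arrives. Unless stated otherwise, the network is empty at time $0$.

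{\bf Traffic Model:} There are $L\geq0$ long-lived flows. The traffic arriving in slot $t$, called \emph{batch} $t$, has two parts:
\begin{itemize}
\item an integer number $X_l(t)\geq 0$ of bits for each long-lived flow $l$;
\item a finite list of short-lived flows. Each such flow $i$ comes with a size $f_i\in\{1,2,\dots\}$ and a channel law. It is present from slot $b_i=t+1$ until its last bit is sent.
\end{itemize}
The batches are i.i.d., with arbitrary dependence inside a batch. Let $G(t)$ be the total number of bits in batch $t$, and let $G$ be a generic copy. We assume $\Pr(G=0)>0$, which takes the place of the irreducibility assumption in \cite{LiuYinSri}.

{\bf Residual Size and Queue Length:} Let $\cI(t)$ be the set of short-lived flows present at the start of slot $t$, and let $I(t)=|\cI(t)|$. At that time flow $i$ has $Q_i(t)$ bits left, and long-lived flow $l$ has $Q_l(t)$ bits queued.

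{\bf Channel Model:} All rates lie in $\{0,1,\dots,\Rm\}$. The vectors $\bC(t)=(R_1(t),\dots,R_L(t))$ of long-lived rates are i.i.d., independent of everything else, and satisfy $\Ex[R_l(t)]>0$. Given the batches, the rate processes $(R_i(b_i+u))_{u\geq0}$ of the short-lived flows are independent and follow their channel laws. For the analysis they continue after the flows depart. The law of flow $i$ has a \emph{peak rate} $\Rm_i\geq1$ that is never exceeded, and
\[
\Pr\left(R_i(t)=\Rm_i \mid \text{batches and earlier rates}\right)\geq p=1-q
\]
for a fixed $p\in(0,1)$. We write $\cF_t$ for the history before slot $t$, including the channel laws of the flows that have arrived. The scheduler does not see these laws.

\section{Workload-based Scheduling with Learning}
We recall the algorithm of \cite{LiuYinSri}. Fix $\alpha>0$ and a learning period $D\in\{1,2,\dots\}\cup\{\infty\}$. Let $\tilde R_i^{\max}(t)$ be the maximum of $1$ and the rates $R_i(s)$ with $\max\{t-D,b_i\}\leq s\leq t$. The true and estimated workloads are
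\[
W(t)=\sum_{i\in\cI(t)}\left\lceil\frac{Q_i(t)}{\Rm_i}\right\rceil,\qquad
\tilde W(t)=\sum_{i\in\cI(t)}\left\lceil\frac{Q_i(t)}{\tilde R^{\max}_i(t)}\right\rceil .
\]
Flow $i$ is \emph{eligible} if $R_i(t)\geq Q_i(t)$ or $R_i(t)=\tilde R_i^{\max}(t)$.

\noindent{\bf WSL:} Call slot $t$ \emph{short} if $\alpha\tilde W(t)>\max_lQ_l(t)R_l(t)$, where an empty maximum is $0$.
\begin{itemize}
\item In a short slot, serve an eligible flow if there is one, and any short-lived flow otherwise.
\item In any other slot, serve a long-lived flow that maximizes $Q_l(t)R_l(t)$.
\end{itemize}
WSLU picks uniformly among the eligible flows, and WSLO picks uniformly among the oldest eligible flows. The remaining choices follow any fixed rule based on the current state.

\emph{Remark 1:} In \cite{LiuYinSri} the ages used by WSLO are capped, and the cap is conjectured to be unnecessary. We use no cap, so Theorem \ref{thm:stab} confirms this in the present model.

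\emph{Remark 2:} Under WSL the network regenerates whenever it is empty, and the return time is aperiodic. We call the network \emph{stable} if the mean return time is finite. We use two consequences of the renewal theorem \cite{Asm}. A stable network has a steady state, and the mean of any nonnegative function of the state converges to its steady-state mean, which may be infinite. In an unstable network, the probability of being empty at time $t$ tends to $0$.

\emph{Remark 3:} Call flow $i$ \emph{informed} at time $t$ if it attained its peak rate in a slot $s$ with $\max\{t-D,b_i\}\leq s\leq t-1$. Let $J(t)$ be the total residual size of the uninformed flows. A \emph{miss} is a short slot whose service does not reduce $W$, and $B(t)$ is its indicator. The definitions give three facts.
\begin{itemize}
\item {\bf Fact 1:} $0\leq \tilde W(t)-W(t)\leq J(t)$.
\item {\bf Fact 2:} A flow at its peak rate is eligible. Serving an eligible flow removes at least one bit. If that flow is also informed, $W$ is reduced by one.
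\item {\bf Fact 3:} The estimate of an informed flow does not depend on its current rate. Hence, given $\cF_t$, that rate is independent of whether slot $t$ is short.
\end{itemize}

\section{Necessary Conditions for Stability}
Index vectors by $0,1,\dots,L$, and put $\ip{y}{v}=\alpha y_0v_0+\sum_ly_lv_l$ and $\|y\|^2=\ip{y}{y}$. Let
\[
Y(t)=(W(t),Q_1(t),\dots,Q_L(t)),\qquad A(t)=(A_0(t),X_1(t),\dots,X_L(t)),
\]
where $A_0(t)$ is the sum of $\lceil f_i/\Rm_i\rceil$ over batch $t$. Let $a=\Ex[A(t)]$. Then $Y(t+1)=Y(t)-\mu(t)+A(t)$, where $\mu(t)\geq 0$ is the decrease caused by service. Under any policy, $\mu(t)$ is dominated by an element of $S(\bC(t))$, where $S(\bc)=\{0,e_0,c_1e_1,\dots,c_Le_L\}$ and the $e_j$ are the coordinate vectors.

The \emph{throughput region} $\Lambda$ consists of the vectors $v\geq0$ with $v\leq\sum_{\bc}\Pr(\bC(t)=\bc)s_{\bc}$ for some $s_\bc$ in the convex hull of $S(\bc)$. This is the region of \cite[Theorem 1]{LiuYinSri}. Note that $a\in\Lambda$ implies $\Ex[G]\leq\Rm$. For $y\geq0$ define
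\[
h(y,\bc)=\max_{s\in S(\bc)}\ip{y}{s},\qquad \bar h(y)=\Ex[h(y,\bC(t))]=\max_{v\in\Lambda}\ip{y}{v}.
\]

A point $\nu$ with positive coordinates is a \emph{pooling point} if, within some distance $r>0$ of $\nu$, the region $\Lambda$ coincides with a half-space $\ip{\gamma}{v}\leq\ip{\gamma}{\nu}$, where $\gamma$ is a unit vector with positive coordinates. This is the complete resource pooling condition \cite{Sto}. By convexity, $\bar h(\gamma)=\ip{\gamma}{\nu}$. Given such a point, define
\begin{equation}
Z(t)=\ip{\gamma}{Y(t)},\qquad \xi(t)=\ip{\gamma}{A(t)}-h(\gamma,\bC(t)),\qquad \sigma^2=\mathrm{Var}(\xi(t)),
\end{equation}
and $h^{\max}=\max_\bc h(\gamma,\bc)$. We call $Z$ the \emph{weighted backlog}. If $L=0$, then $\nu=1$ is a pooling point and $Z=\sqrt\alpha\,W$.

The following bounds are standard, and we include them as benchmarks.

\begin{thm}\label{thm:nc}
The following hold for every policy, including policies that know the future.
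\begin{enumerate}
\item[(i)] If $a\notin\Lambda$, then $\|Y(t)\|\to\infty$ almost surely.
\item[(ii)] If $\Ex[G^2]=\infty$, then $\Ex\|Y(t)\|\to\infty$.
\item[(iii)] If $\nu$ is a pooling point, $\epsilon=\ip{\gamma}{\nu-a}>0$ and $\Ex[G^2]<\infty$, then
\[
\liminf_{t\to\infty}\Ex[Z(t)]\geq\frac{\sigma^2}{2\epsilon}-\frac{h^{\max}}2 .
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) By separation, some $y\geq0$ has $\ip{y}{a}>\bar h(y)$. Apply the strong law of large numbers to $\ip{y}{A(t)}-h(y,\bC(t))$.

(ii) After $j$ slots of service, a batch of $G$ bits still has at least $(G-j\Rm)^+$ bits in the network. Moreover, $\sum_{j\geq0}\Ex[(G-j\Rm)^+]\geq\Ex[G^2]/(2\Rm)$.

(iii) We have $Z(t)\geq\Phi(t)$, where $\Phi(0)=0$ and $\Phi(t+1)=(\Phi(t)+\xi(t))^+$. The mean of $\Phi(t)$ increases to its steady-state value, which is $(\Ex[\xi^2]-\Ex[V^2])/(2\epsilon)$ by Kingman's identity \cite{Kin}. Here $V=(\Phi+\xi)^-$ satisfies $0\leq V\leq h^{\max}$ and $\Ex[V]=\epsilon$.
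\end{IEEEproof}

\section{Throughput Optimality of WSL}
We first explain why large files do not destroy stability. If many flows are present, a miss is unlikely. If few flows are present and the workload is large, one of them is large. Once that flow is informed, each such short slot has a fixed chance of removing a bit from it or from one of the few flows ahead of it. These slots are therefore no more frequent, up to a constant factor, than the bits of large files. A finite mean is enough to make that frequency small.

Write $\eta_d=dq^d$ and $\eta_\infty=0$.

\begin{thm}\label{thm:stab}
There is a constant $\theta_0>0$, depending only on $\alpha$, $p$, $\Rm$ and the law of $\bC(t)$, with the following property. Suppose that $(1+\epsilon)a\in\Lambda$ for some $\epsilon\in(0,1]$, and that
\[
D_\epsilon:=\min\{d\geq1:\eta_d\leq \theta_0\epsilon\}\leq D\leq\infty .
\]
Then the network is stable under WSLU and under WSLO. If in addition $\Ex[G^2]<\infty$, then
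\[
\lim_{t\to\infty}\Ex\Big[\sum_lQ_l(t)+\sum_{i\in\cI(t)}Q_i(t)\Big]<\infty .
\]
\end{thm}
\begin{IEEEproof}
Appendix A bounds the weight that WSL loses through misses and wrong estimates. If the network were unstable, $\|Y(t)\|$ would tend to infinity in probability. The bound would then make the time-averaged drift of $\|Y(t)\|$ negative, which is impossible. Appendix B gives the full argument.
\end{IEEEproof}

As $\epsilon\to0$ we have $D_\epsilon=\ell+O(\log\ell)$, uniformly over the traffic distribution. With $D=\infty$, a single policy serves the whole interior of $\Lambda$.

\section{Heavy-Traffic Optimality of WSLO}
The excess of $\Ex[Z]$ over the bound of Theorem \ref{thm:nc}(iii) is essentially the mean value of $Z$ at the moments when capacity is wasted. Some waste is forced, because the load is below capacity. We show that WSLO wastes capacity mostly when the network is nearly empty.

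\begin{thm}\label{thm:ht}
Fix a pooling point $\nu$ and numbers $m_2<\infty$ and $p_0>0$. There are positive constants $\epsilon_0$, $\theta_1$ and $\kappa$, depending only on these and on $\alpha$, $p$, $\Rm$ and the law of $\bC(t)$, with the following property. Suppose that
\begin{equation}\label{eq:ht-ass}
\|a-\nu\|\leq\epsilon_0,\qquad \epsilon:=\ip{\gamma}{\nu-a}>0,\qquad \Ex[G^2]\leq m_2,\qquad \Pr(G=0)\geq p_0,
\end{equation}
and that $\eta_D\leq \theta_1\epsilon$. Then the network is stable under WSLO, and
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\Ex[Z(t)]\leq\frac{\sigma^2}{2\epsilon}+\kappa\left(1+\Ex\left[G^2\min\{G,1/\epsilon\}\right]+\frac{\eta_D}{\epsilon^2}\right).
\end{equation}
\end{thm}
\begin{IEEEproof}
Suppose $Z(t)$ is about $x$, and look back $Kx$ slots for a large constant $K$. On a typical window, the flows present at its start have all left by its middle. By its end, $Y$ is close to the ray through $\gamma$ and many flows are present, so waste is unlikely. An atypical window has a small probability. It must also start from a backlog of $O(x)$, which has probability $O(\epsilon x)$. Summing over dyadic $x$ gives (\ref{eq:main}). Appendix C gives the full argument.
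\end{IEEEproof}

Compare (\ref{eq:main}) with Theorem \ref{thm:nc}(iii) along a family of traffic distributions that satisfy (\ref{eq:ht-ass}), with $\epsilon\to0$.
\begin{itemize}
\item If $G^2$ is uniformly integrable and $\eta_D=o(\epsilon)$, the gap is $o(1/\epsilon)$. Thus WSLO is heavy-traffic optimal.
\item If $\Ex[G^3]$ is bounded and $\eta_D=O(\epsilon^2)$, the gap is $O(1)$.
\end{itemize}
Both conditions on $D$ hold for $D=\infty$.

\section{The Impact of the Learning Period and the Tie-breaking Rule}
Consider the following network, with $L=0$ and $\alpha=1$. In each slot, one flow of size $4$ arrives with probability $\lambda=(1-\epsilon)/2$, and otherwise nothing arrives. Its rates are i.i.d., equal to $2$ with probability $p$ and to $1$ with probability $q$. Here $\nu=1$, $a=1-\epsilon$, $Z=W$ and $\sigma^2=1-\epsilon^2$. By Theorems \ref{thm:nc} and \ref{thm:ht}, the optimal mean workload is $1/(2\epsilon)+O(1)$.

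\begin{prop}\label{prop:ex}
There are $\theta,\kappa>0$, depending only on $p$, such that the following hold in this network for all sufficiently small $\epsilon$.
\begin{enumerate}
\item[(i)] WSLO with a finite $D$ is unstable if $\lambda q^{D+1}>\epsilon$.
\item[(ii)] Under WSLO with any finite $D$, $\lim_t\Ex[W(t)]\geq 1/(2\epsilon)+\theta q^D/\epsilon^2-\kappa$.
\item[(iii)] Under WSLU with any $D\leq\infty$, $\lim_t\Ex[W(t)]\geq(1+q)/(2\epsilon)-\kappa$.
\end{enumerate}
\end{prop}

The proof is in Appendix D. Part (i) shows that no fixed finite $D$ makes WSLO throughput-optimal. Parts (i) and (ii) show that the sufficient learning periods $\ell+O(\log\ell)$ and $2\ell+O(\log\ell)$ are sharp for WSLO up to the $O(\log\ell)$ terms. Part (iii) is a rigorous counterpart to the advantage of WSLO over WSLU seen in the simulations of \cite{LiuYinSri}.

\section{Conclusions and Discussions}
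In the model of Section II, WSLU and WSLO with $D=\infty$ need no moment assumption for stability beyond a finite mean. Near a pooling point, and with bounded third moments, ignorance of the peak rates costs WSLO at most a constant amount of weighted backlog. Two kinds of limitation remain.

\subsection{The channel model}
We use a common lower bound $p$ on the probability of the peak rate. Continuous rate distributions, and populations with arbitrarily rare peaks, are not covered.

\subsection{The performance measure}
Theorem \ref{thm:ht} concerns the weighted backlog near a pooling point. It does not say that WSLO minimizes file-transfer delay. We have also not shown that a third moment is necessary for a constant gap.

\section*{Appendix A: The Weight Lost by WSL}
Define the loss in slot $t$ by
\[
\Gamma(t)=h(Y(t),\bC(t))-\ip{Y(t)}{\mu(t)}\geq0 .
\]
In a short slot, $h(Y,\bC)\leq\alpha\tilde W\leq\alpha(W+J)$ and $\ip{Y}{\mu}=\alpha W(1-B)$. If long-lived flow $l$ is served, then $h(Y,\bC)=Q_lR_l$ by Fact 1, and $\ip{Y}{\mu}=Q_l\min\{Q_l,R_l\}$. Hence
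\begin{equation}\label{eq:loss0}
\Gamma(t)\leq\alpha J(t)+\alpha W(t)B(t)+(\Rm)^2 .
\end{equation}

We need three more quantities, for integers $d\leq t$ and $n$.
\begin{itemize}
\item $H_d(t)=G(t-d)+\dots+G(t-1)$.
\item Call a flow of $\cI(t-d)$ \emph{unlucky} if it does not attain its peak rate in slots $t-d,\dots,t-1$. Let $J_d(t)$ be the sum of $Q_i(t-d)$ over the unlucky flows.
\item If slot $t$ is short, $I(t)<n$ and an informed flow is present, let $F(t)$ be the largest original size $f_i$ of such a flow. Otherwise let $F(t)=0$.
\end{itemize}
The estimates of miss probabilities below refine those in \cite[Appendices C and D]{LiuYinSri}.

\begin{lem}\label{lem:loss}
Let $a\in\Lambda$, let $d$ be an integer with $1\leq d\leq D$, and let $t\geq d$. There are $n$ and $\kappa_2$, depending only on $d,p,\alpha,\Rm$, such that the following hold under WSLU and WSLO. Parts (a)--(c) hold from any initial state.
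\begin{enumerate}
\item[(a)] $J(t)\leq H_d(t)+J_d(t)$ and $\Ex[J_d(t)\mid\cF_{t-d}]\leq\Rm q^dW(t-d)$.
\item[(b)] Under WSLO, $\Pr(B(t)=1\mid\cF_{t-d})\leq5\eta_d/p$ whenever $I(t-d)\geq2d$.
\item[(c)] There is an $\cF_{t+1}$-measurable $\Theta(t)\in[0,1]$ with $\Ex[\Theta(t)\mid\cF_{t-d}]\leq3\eta_d/p$ and
\begin{equation}\label{eq:loss}
\Gamma(t)\leq\kappa_1\|Y(t)\|\Theta(t)+\kappa_2\left(1+H_d(t)+F(t)\right),\qquad \kappa_1=4\sqrt\alpha\,\Rm .
\end{equation}
\item[(d)] From an empty start, $\sum_{t<T}\Pr(F(t)>M)\leq T(n+1)\Ex[G1_{G>M}]/p$ for all $T$ and all $M\geq0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Since $d\leq D$, an uninformed flow either came in the last $d$ batches or is unlucky. Given $\cF_{t-d}$, each flow of $\cI(t-d)$ is unlucky with probability at most $q^d$. These flows hold at most $\Rm W(t-d)$ bits.

(b) Let the tie-breaking rule make its pick in every slot, short or not. Consider $m$ flows present at time $t$ that the rule treats alike: all flows under WSLU, or all flows of one age under WSLO. Given $\cF_t$, they are eligible independently, each with probability at least $p$. So a given one is picked with probability at most
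\begin{equation}\label{eq:pick}
\Ex\left[\frac1{1+\mathrm{Bin}(m-1,p)}\right]\leq\frac1{pm}.
\end{equation}

Let $\mathcal G$ be the set of flows in $\cI(t-d)$ that have the same age as the $2d$-th oldest one. Let $\mathcal O$ be the set of strictly older flows, so that $|\mathcal O|<2d$. At most $d$ flows leave in $d$ slots, so at least $d$ flows of $\mathcal O\cup\mathcal G$ remain at time $t$. Except with probability $q^d$, one of them is at its peak rate, and the pick then lies in $\mathcal O\cup\mathcal G$. By Fact 2, a miss then requires an unlucky pick.

An unlucky pick in $\mathcal O$ has probability at most $2dq^d$. The same bound holds for $\mathcal G$ if $|\mathcal G|\leq2d$. If $|\mathcal G|>2d$, at least half of $\mathcal G$ remains, and (\ref{eq:pick}) gives the bound $2q^d/p$. The total is at most $5\eta_d/p$.

(c) We first choose $n>2d$ so that, under both rules,
\begin{equation}\label{eq:many}
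\Pr(B(t)=1,\ I(t)\geq n\mid\cF_{t-d})\leq5\eta_d/p .
\end{equation}
Under WSLO this follows from (b) if $I(t-d)\geq2d$. Otherwise $I(t)\geq n$ forces $H_d(t)\geq n-2d$, which has probability at most $d\Rm/(n-2d)$. Under WSLU, a miss requires that no flow is at its peak rate, or that the pick came in the last $d$ batches, or that the pick is unlucky. When $I(t)\geq n$ we have $I(t)\geq I(t-d)/2$. So by (\ref{eq:pick}) the left side of (\ref{eq:many}) is at most $q^n+d\Rm/(pn)+2q^d/p$. In both cases a large $n$ gives (\ref{eq:many}).

Now put, with $0/0=0$,
\[
\Theta(t)=\frac12\left(\frac{J_d(t)}{\Rm W(t-d)}+B(t)1_{I(t)\geq n}\right).
\]
The bound on its conditional mean follows from (a) and (\ref{eq:many}). In a short slot with $I(t)<n$ we have $W\leq J+nF$. Using also $W(t-d)\leq W(t)+d$, we obtain at time $t$
\[
J+WB\leq2J+nF+WB1_{I\geq n}\leq2H_d+nF+4\Rm(W+d)\Theta .
\]
Together with (\ref{eq:loss0}), this proves (\ref{eq:loss}).

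(d) Call a flow \emph{large} if $f_i>M$. The large flows that arrive before time $T$ have a mean total size of at most $T\Ex[G1_{G>M}]$. Whenever informed large flows are present, designate one of them in an $\cF_t$-measurable way. Call slot $t$ \emph{marked} if $F(t)>M$ and the designated flow is at its peak rate. By Fact 3, slot $t$ is marked with probability at least $p\Pr(F(t)>M)$. It suffices to show that the mean number of marked slots is at most $n+1$ times the mean total size of the large flows.

Under WSLU, a marked slot removes a bit from a large flow with conditional probability at least $1/n$, which gives the claim.

Under WSLO, a marked slot removes a bit from a flow that is at least as old as the designated flow $i$. If the served flow is large, charge the slot to that bit. Otherwise charge it to $i$. Every flow served in a slot charged to $i$ was present in the first such slot. There are fewer than $n$ of these flows, and each has at most $M<f_i$ bits. So at most $nf_i$ slots are charged to $i$, and the claim follows.
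\end{IEEEproof}

\section*{Appendix B: Proof of Theorem \ref{thm:stab}}
For $y\geq0$ we have $\bar h(y)\geq\max\{\alpha y_0,\max_ly_l\Ex[R_l]\}$ and $\ip{y}{a}\leq\bar h(y)/(1+\epsilon)$. Hence there is $\theta>0$, depending only on $\alpha$ and the law of $\bC(t)$, with $\ip{y}{a}-\bar h(y)\leq-2\theta\epsilon\|y\|$. Writing $\Delta(t)=A(t)-\mu(t)$, we get
\begin{equation}\label{eq:drift}
\Ex[\ip{Y(t)}{\Delta(t)}\mid\cF_t]\leq-2\theta\epsilon\|Y(t)\|+\Ex[\Gamma(t)\mid\cF_t].
\end{equation}
Take $\theta_0=\theta p/(3\kappa_1)$ and apply Lemma \ref{lem:loss} with $d=D_\epsilon$. Then
\begin{equation}\label{eq:theta}
\kappa_1\Ex[\Theta(t)\mid\cF_{t-d}]\leq\theta\epsilon .
\end{equation}

{\bf Step 1: In an unstable network, $\|Y(t)\|\to\infty$ in probability.} Suppose $\|Y(t)\|\leq M$, so that $I(t)\leq M/\sqrt\alpha$. Consider the event that nothing arrives, every short-lived flow is at its peak rate, and some nonempty long-lived queue, if there is one, has a positive rate. Its conditional probability has a positive lower bound that does not depend on the state. On this event an empty network stays empty, and in a nonempty network the sum of the coordinates of $Y$ falls by at least one. So there are $m$ and $\beta>0$, depending on $M$ but not on $t$, with
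\[
\Pr(Y(t+m)=0)\geq\beta\Pr(\|Y(t)\|\leq M).
\]
In an unstable network the left side tends to $0$, by Remark 2.

{\bf Step 2: Stability.} Assume that the network is unstable. For $y\neq0$,
\[
\|y+z\|\leq\|y\|+\frac{\ip{y}{z}}{\|y\|}+\min\left\{2\|z\|,\frac{\|z\|^2}{2\|y\|}\right\}.
\]
Also $\Gamma\leq h(Y,\bC)\leq(\sqrt\alpha+\Rm)\|Y\|$. So (\ref{eq:loss}), (\ref{eq:drift}) and (\ref{eq:theta}) give, for $t\geq d$,
\begin{equation}\label{eq:lin}
\Ex\|Y(t+1)\|-\Ex\|Y(t)\|\leq-2\theta\epsilon\Pr(Y(t)\neq0)+\theta\epsilon+\Ex[\rho(t)],
\end{equation}
where
\[
\rho=\min\left\{2\|\Delta\|,\frac{\|\Delta\|^2}{2\|Y\|}\right\}+\min\left\{\sqrt\alpha+\Rm,\frac{\kappa_2(1+H_d+F)}{\|Y\|}\right\}.
\]
When $Y=0$, each minimum is read as its first entry. All the means are finite, because $\Ex[G]<\infty$.

Evaluate $\rho$ at a time chosen uniformly from $\{d,\dots,T-1\}$, and let $T\to\infty$. The variables $\Delta$ and $H_d$ are tight, and so is $F$ by Lemma \ref{lem:loss}(d). By Step 1, $\rho\to0$ in probability. Since $\rho(t)$ is at most a constant times $1+G(t)$, it is uniformly integrable, and so its mean tends to $0$. Averaging (\ref{eq:lin}) now gives $\limsup_T\Ex\|Y(T)\|/T\leq-\theta\epsilon$, a contradiction.

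{\bf Step 3: Finite mean.} Let $\Ex[G^2]<\infty$. Then $\Ex\|Y(t)\|^2<\infty$ for each $t$. Summing Lemma \ref{lem:loss}(d) over $M=0,1,\dots$ gives
\[
\sum_{t<T}\Ex[F(t)]\leq T(n+1)\Ex[G^2]/p .
\]
Since $\|Y(t)\|\leq\|Y(t-d)\|+(1+\sqrt\alpha)H_d(t)$, inequalities (\ref{eq:loss}), (\ref{eq:drift}) and (\ref{eq:theta}) yield
\[
\Ex\|Y(t+1)\|^2-\Ex\|Y(t)\|^2\leq-4\theta\epsilon\Ex\|Y(t)\|+2\theta\epsilon\Ex\|Y(t-d)\|+\kappa_3(1+\Ex[F(t)]),
\]
with $\kappa_3$ independent of $t$. Summing over $d\leq t<T$ shows that the time averages of $\Ex\|Y(t)\|$ are bounded. The number of bits in the network is at most a constant times $\|Y(t)\|$. Its mean converges by Remark 2, so the limit is finite. \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{thm:ht}}
Here $\kappa$ denotes constants that depend only on the data listed in the theorem and may change from line to line. Put $b=\ip{\gamma}{\nu}$. For small $\epsilon_0$, the vector $(1+\epsilon/b)a$ is within distance $r$ of $\nu$, and its inner product with $\gamma$ is $b-\epsilon^2/b$. It therefore lies in $\Lambda$. If $\theta_1\leq\theta_0/b$, Theorem \ref{thm:stab} shows that the network is stable and that $Z$ has a finite steady-state mean. From now on the network is started in its steady state.

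Define the \emph{waste} $U(t)=h(\gamma,\bC(t))-\ip{\gamma}{\mu(t)}\in[0,h^{\max}]$. Then
\begin{equation}\label{eq:Z}
Z(t+1)=Z(t)+\xi(t)+U(t),
\end{equation}
where $\xi(t)$ is independent of $\cF_t$ and has mean $-\epsilon$.

\begin{lem}\label{lem:ss}
Assume (\ref{eq:ht-ass}). In the steady state of a stable network under WSLU or WSLO, with any $D$, we have $\Ex[U]=\epsilon$ and
\begin{equation}\label{eq:small}
\Pr(Z\leq z)\leq\kappa\epsilon(1+z)\qquad\text{for all }z\geq0.
\end{equation}
If $\Ex[Z]<\infty$, then also
\begin{equation}\label{eq:id}
\left|\Ex[Z]-\frac{\sigma^2}{2\epsilon}-\frac{\Ex[ZU]}{\epsilon}\right|\leq\kappa .
\end{equation}
\end{lem}
\begin{IEEEproof}
If two nonnegative variables have the same law and an integrable difference, the difference has mean zero. (Truncate both at the same level and use dominated convergence.) Applied to $Z(t)$ and $Z(t+1)$, this gives $\Ex[U]=\epsilon$. Applied to their squares when $\Ex[Z]<\infty$, it gives
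\[
2\epsilon\Ex[Z]=2\Ex[ZU]+\sigma^2+\epsilon^2+2\Ex[\xi U]+\Ex[U^2].
\]
Since $A(t)$ is independent of $U(t)$, each of the last three terms is at most $\kappa\epsilon$ in absolute value. This proves (\ref{eq:id}).

The function $\phi(y)=\frac12((z-y)^+)^2$ is convex and nonincreasing, and it is quadratic for $y\leq z$. Therefore
\[
\phi(Z+\xi+U)\geq\phi(Z)+\phi'(Z)\xi+\tfrac12(\xi^-)^21_{Z\leq z}-(z+h^{\max})U .
\]
Take expectations. We have $\Ex[\phi'(Z)\xi]=-\epsilon\Ex[\phi'(Z)]\geq0$, and $\xi\leq-\alpha\gamma_0$ when $G=0$. Thus $\frac12p_0(\alpha\gamma_0)^2\Pr(Z\leq z)\leq(z+h^{\max})\epsilon$, which is (\ref{eq:small}).
\end{IEEEproof}

It remains to bound $\Ex[ZU]$. We choose parameters in the following order.
\begin{itemize}
\item $K$ is a sufficiently large integer, and $\delta=K^{-3}$. Constants $\kappa$ do not depend on $K$. Constants $\kappa'$ may depend on it.
\item $d$ is an integer with $3\eta_d/p\leq\delta$. The quantities $n$, $\kappa_2$, $\Theta$ and $F$ are those of Lemma \ref{lem:loss} for this $d$.
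\item $\delta'\in(0,\delta/5]$ satisfies $\kappa_2(d+1)\delta'\leq\delta/2$.
\item $x_0$ is a power of two that is sufficiently large in terms of the above.
\item $\epsilon_0\leq\min\{\delta,r/2\}$, and $\theta_1$ is so small that $\eta_D\leq\theta_1$ forces $D\geq d$.
\end{itemize}
Fix a power of two $x\geq x_0$, put $k=Kx$, and consider slots $0,\dots,k$. Call the flows of $\cI(0)$ \emph{initial}. For the analysis, order all flows from oldest to youngest, using the list order within a batch.

Let $\Theta'(u)$ indicate that one of the first $d+1$ flows of $\cI(u-d)$ does not attain its peak rate in slots $u-d,\dots,u-1$. Call a slot $u<k$ a \emph{trial} if it is short and the first flow of $\cI(u)$ is initial and informed. A trial is a \emph{success} if that flow is at its peak rate. Let $\mathcal R$ be the event that the following four conditions hold.
\begin{enumerate}
\item[(R1)] $G(u)\leq\delta'k$ for all $0\leq u<k$.
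\item[(R2)] $|\sum_{u=0}^{v-1}(T(u)-\Ex[T(u)])|\leq\delta k$ for all $v\leq k$, where $T(u)$ is any coordinate of $A(u)$, any indicator $1_{\bC(u)=\bc}$, or $G(u)1_{G(u)>k^{1/4}}$.
\item[(R3)] $\sum_{u=d}^{k-1}(\Theta(u)+\Theta'(u))\leq3\delta k$.
\item[(R4)] The number of successes is at least $p$ times the number of trials, minus $\delta k$.
\end{enumerate}

\begin{lem}\label{lem:reg}
$\Pr(\mathcal R^c\mid\cF_0)\leq k\Pr(G>\delta'k)+\kappa'k^{-3}$.
\end{lem}
\begin{IEEEproof}
The first term accounts for (R1). For (R2) we use a stopping-time argument in the style of Hoffmann-J{\o}rgensen \cite{Hof}. Let $y=\delta k/5$. Under (R1), every step of the centered random walk is at most $y$ in absolute value, since $k$ is large. Stop the walk each time it has moved by more than $y$ since the previous stop. Each such move is at most $2y$, so leaving $[-5y,5y]$ requires three stops by time $k$. By Kolmogorov's inequality and the strong Markov property, three stops have probability at most $(k(1+m_2)/y^2)^3\leq\kappa'k^{-3}$.

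The summands in (R3) lie in $[0,2]$, are $\cF_{u+1}$-measurable, and have mean at most $2\delta$ given $\cF_{u-d}$. Apply Azuma's inequality on each residue class modulo $d+1$. It shows that (R3) fails with probability at most $\kappa'e^{-k/\kappa'}$. By Fact 3, the number of successes minus $p$ times the number of trials is a submartingale with steps bounded by $1$. So (R4) fails with probability at most $e^{-\delta^2k/2}$.
\end{IEEEproof}

\begin{lem}\label{lem:win}
Let $d'=\min\{D,\lfloor\sqrt k/3\rfloor\}$. The following hold on $\mathcal R\cap\{x\leq Z(k)<2x\}$.
\begin{enumerate}
\item[(a)] $x/2\leq Z(k-d')\leq3x$ and $I(k-d')\geq2d'$.
\item[(b)] If $J_{d'}(k)\leq\delta k$ and $B(k)=0$, then $U(k)=0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Note that $\delta k=x/K^2$ and $\delta k^2=x^2/K$.

{\bf Step 1: The backlog is $O(x)$ throughout the window.} By (\ref{eq:Z}), (R2), $U\geq 0$ and $\epsilon\leq\delta$, we have $Z(u)\leq Z(k)+\kappa\delta k\leq3x$ for all $u\leq k$. Since $\gamma$ has positive coordinates, $\|Y(u)\|\leq\kappa x$.

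{\bf Step 2: No initial flow is present at time $k/2$.} The number of short slots before time $k/2$ is at least
\[
\sum_{u<k/2}A_0(u)-W(k/2)\geq a_0k/2-\delta k-\kappa x\geq\nu_0k/4 .
\]
Suppose an initial flow is present at time $k/2$. For $d\leq u<k/2$, the first flow of $\cI(u)$ is then initial. It is one of the first $d+1$ flows of $\cI(u-d)$, so it is informed unless $\Theta'(u)=1$. By (R3) there are at least $\nu_0k/4-d-3\delta k$ trials. By (R4) there are at least $p\nu_0Kx/8$ successes.

Under WSLO, a success removes a bit from a flow of the greatest age, and hence from an initial flow. These flows hold at most $\Rm W(0)\leq\kappa x$ bits. This is a contradiction for large $K$.

{\bf Step 3: The total loss is small.} Let $k/2\leq u<k$. By Step 2 and (R1), $F(u)\leq\delta'k$ and $H_d(u)\leq d\delta'k$. So the last term of (\ref{eq:loss}) is at most $\delta k$. Step 1 and (R3) give the first of the following bounds, and (R1) and (R2) give the other two:
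\begin{equation}\label{eq:sums}
\sum_{u=k/2}^{k-1}\Gamma(u)\leq\kappa\delta k^2,\qquad\sum_{u<k}\|\Delta(u)\|\leq\kappa k,\qquad\sum_{u<k}\|\Delta(u)\|^2\leq\kappa\delta k^2 .
\end{equation}
Here $\Delta=A-\mu$, as before.

{\bf Step 4: State-space collapse.} For $y\geq0$ let $y_\perp=y-\ip{\gamma}{y}\gamma$ and $g(y,\bc)=h(y,\bc)-\ip{\gamma}{y}h(\gamma,\bc)$. Then $\ip{Y_\perp}{\mu}=g(Y,\bC)-\Gamma+ZU$. Since $ZU\geq0$,
\begin{equation}\label{eq:perp}
\|Y_\perp(w+1)\|^2-\|Y_\perp(w)\|^2\leq2\left[\ip{Y_\perp(w)}{A(w)}-g(Y(w),\bC(w))\right]+2\Gamma(w)+\|\Delta(w)\|^2 .
\end{equation}
The point $\nu+ry_\perp/\|y_\perp\|$, read as $\nu$ if $y_\perp=0$, belongs to $\Lambda$. Hence $\bar h(y)\geq\ip{y}{\nu}+r\|y_\perp\|$. With $\pi_\bc=\Pr(\bC(w)=\bc)$, this gives
\begin{equation}\label{eq:mean}
\ip{y_\perp}{a}-\sum_\bc\pi_\bc g(y,\bc)\leq\ip{y_\perp}{a-\nu}-r\|y_\perp\|\leq-\frac r2\|y_\perp\| .
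\end{equation}

Sum (\ref{eq:perp}) over $u\leq w<k$, where $u\geq k/2$. The bracket is a linear combination of the coordinates of $A(w)$ and the indicators $1_{\bC(w)=\bc}$. The coefficients are Lipschitz functions of $Y(w)$ that vanish at $0$. By Step 1 and (\ref{eq:sums}), they are bounded by $\kappa x$ and have total variation at most $\kappa k$. Summation by parts and (R2) show that replacing $A(w)$ and the indicators by their means changes the sum by at most $\kappa\delta k^2$. Using (\ref{eq:sums}) and (\ref{eq:mean}), we obtain
\[
\|Y_\perp(k)\|^2\leq\|Y_\perp(u)\|^2-r\sum_{w=u}^{k-1}\|Y_\perp(w)\|+\kappa x^2/K .
\]
The choice $u=k/2$ shows that the sum is at most $\kappa x^2$. So some $w\in[k/2,k)$ has $\|Y_\perp(w)\|\leq\kappa x/K$. The choice $u=w$ then gives
\begin{equation}\label{eq:ssc}
\|Y_\perp(k)\|\leq\kappa x/\sqrt K .
\end{equation}
Since $Z(k)\geq x$, it follows for large $K$ that $Y_j(k)\geq\gamma_jx/2$ for every $j$.

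{\bf Step 5: Many flows are present.} We have $\Ex[G1_{G>k^{1/4}}]\leq m_2k^{-1/4}$. By (R2), any $\sqrt k$ or fewer batches of the window therefore contain at most $(1+m_2)k^{3/4}+\delta k\leq2\delta k$ bits in total. In particular $H_{d'}(k)\leq2\delta k$, and so $Z(k-d')\geq Z(k)-\kappa\delta k\geq x/2$.

Suppose $I(k-d')<2d'$. By Step 2, the flows of $\cI(k)$ then come from at most $3d'\leq\sqrt k$ batches of the window. Hence $W(k)\leq2x/K^2$, which contradicts $W(k)\geq\gamma_0x/2$. With Step 1, this proves (a).

{\bf Step 6: No waste.} Let $\tilde Y=(\tilde W,Q_1,\dots,Q_L)$. The action chosen by WSL corresponds to an $s\in S(\bC(k))$ that maximizes $\ip{\tilde Y(k)}{s}$. If $J_{d'}(k)\leq\delta k$, then $J(k)\leq3\delta k$ by Lemma \ref{lem:loss}(a). Fact 1 and (\ref{eq:ssc}) then give $\|\tilde Y(k)/Z(k)-\gamma\|\leq\kappa/\sqrt K$.

There are finitely many channel states and actions. So for large $K$, the action $s$ also maximizes $\ip{\gamma}{s}$. Finally $\mu(k)=s$, because $B(k)=0$ and $Q_l(k)\geq\gamma_lx/2\geq\Rm$ for every $l$. Thus $U(k)=0$, which proves (b).
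\end{IEEEproof}

We can now finish the proof of the theorem. The process $Z$ falls by at most $h^{\max}$ per slot, so $Z(k)<2x$ implies $Z(0)\leq\kappa'x$. By (\ref{eq:small}) and Lemma \ref{lem:reg},
\[
\Pr(\mathcal R^c,\ Z(k)<2x)\leq\kappa'\min\{1,\epsilon x\}\left(x\Pr(G>\delta'x)+x^{-3}\right).
\]
The event described in Lemma \ref{lem:win}(a) belongs to $\cF_{k-d'}$. On it, parts (a) and (b) of Lemma \ref{lem:loss}, applied with $d'$, and Markov's inequality give
\[
\Pr\left(J_{d'}(k)>\delta k\text{ or }B(k)=1\mid\cF_{k-d'}\right)\leq\kappa'\eta_{d'}\leq\kappa'(\eta_D+x^{-3}).
\]
Combining these bounds with Lemma \ref{lem:win}, stationarity and (\ref{eq:small}), we get
\[
\Pr(U>0,\ x\leq Z<2x)\leq\kappa'\min\{1,\epsilon x\}\left(x\Pr(G>\delta'x)+x^{-3}\right)+\kappa'\eta_D\Pr(x/2\leq Z\leq3x).
\]

Multiply by $2xh^{\max}$ and sum over the powers of two $x\geq x_0$. The sums are geometric:
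\[
\sum_xx^2\min\{1,\epsilon x\}1_{G>\delta'x}\leq\kappa'G^2\min\{1,\epsilon G\},\qquad\sum_x\frac{\epsilon}{x}\leq2\epsilon,\qquad\sum_xx1_{x\leq2Z}\leq4Z .
\]
Also $\Ex[ZU1_{Z<x_0}]\leq x_0\epsilon$. With $M_\epsilon=1+\Ex[G^2\min\{G,1/\epsilon\}]$, we conclude that $\Ex[ZU]\leq\kappa'\epsilon M_\epsilon+\kappa'\eta_D\Ex[Z]$. By (\ref{eq:id}),
\[
\Ex[Z]\leq\frac{\sigma^2}{2\epsilon}+\kappa'M_\epsilon+\kappa'\frac{\eta_D}{\epsilon}\Ex[Z].
\]
Decrease $\theta_1$ so that $\kappa'\theta_1\leq1/2$. Since $\Ex[Z]<\infty$, $\sigma^2\leq\kappa$ and $M_\epsilon\leq1+m_2/\epsilon$, this first gives $\Ex[Z]\leq\kappa'/\epsilon$. Substituting that bound into the last term gives (\ref{eq:main}) for the steady-state mean. By Remark 2, this mean equals $\lim_t\Ex[Z(t)]$. \hfill$\square$

\section*{Appendix D: Proof of Proposition \ref{prop:ex}}
If the network is unstable, then $\Ex[W(t)]\to\infty$ by Step 1 of Appendix B, and there is nothing to prove. So assume stability. For (ii) and (iii) we may also assume that the steady-state mean of $W$ is finite. Lemma \ref{lem:ss} applies with $m_2=16$ and $p_0=1/2$. In this network $U(t)=1$ if the service in slot $t$ does not reduce $W$, and $U(t)=0$ otherwise.

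{\bf Oldest-first tie-breaking.} Start from the empty network. Let $\tau_i$ be the first slot $t\geq b_i$ in which no flow older than $i$ is eligible. In slots $b_i,\dots,\tau_i-1$ an older flow is served, and the rates of $i$ play no part in choosing it. Hence $\tau_i$ is finite, $Q_i(\tau_i)=4$, and the pair $(\tau_i,W(\tau_i))$ is independent of the rate process of $i$. Given this pair, we have two observations.
\begin{itemize}
\item With probability at least $q^{D+1}$, all rates of $i$ in its learning window at time $\tau_i$ equal $1$. Flow $i$ is then eligible and is served. Its residual size falls from $4$ to $3$, so $U(\tau_i)=1$.
\item With probability $p$ we have $R_i(\tau_i)=2$, and again $i$ is served.
\end{itemize}
Let $N(t)$ be the number of flows with $\tau_i=t$. Only one flow is served per slot, so for every set $\mathcal S$ of integers,
\begin{align*}
\Pr(U(t)=1,\ W(t)\in\mathcal S)&\geq q^{D+1}\Ex[N(t)1_{W(t)\in\mathcal S}],\\
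\Pr(W(t)\in\mathcal S)&\geq p\,\Ex[N(t)1_{W(t)\in\mathcal S}].
\end{align*}
A flow with $b_i\leq T\leq\tau_i$ is present at time $T$. The ratio $I(T)/T$ is at most $1$ and tends to $0$ in probability. So the time average of $\Ex[N(t)]$ tends to $\lambda$. Averaging the two inequalities, we find that in steady state
\[
\epsilon=\Pr(U=1)\geq\lambda q^{D+1},\qquad \Pr(U=1,\ W>z)\geq q^{D+1}\left(\lambda-\Pr(W\leq z)/p\right).
\]
The first relation proves (i). In the second, take $z=\theta'/\epsilon$. By (\ref{eq:small}), $\Pr(W\leq z)\leq p\lambda/2$ if $\theta'$ and $\epsilon$ are small. Hence $\Ex[WU]\geq\theta'\lambda q^{D+1}/(2\epsilon)$, and (\ref{eq:id}) gives (ii).

{\bf Uniform tie-breaking.} With probability $\lambda$, a flow with $b_i=t$ is present at time $t$. It is eligible, because it has seen only one rate. Given $\cF_t$, it has rate $1$ and is picked with probability at least $q/I(t)$, and then $U(t)=1$. Since $W(t)\geq I(t)$, we get $\Ex[WU]\geq\lambda q$. Now (\ref{eq:id}) gives (iii). \hfill$\square$

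\begin{thebibliography}{99}
\bibitem{TasEph} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{VanBorShn} P. van de Ven, S. Borst, and S. Shneer, ``Instability of MaxWeight scheduling algorithms,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{LiuYinSri} S. Liu, L. Ying, and R. Srikant, ``Throughput-optimal opportunistic scheduling in the presence of flow-level dynamics,'' arXiv:0907.3977, 2009.
\bibitem{LiuYinSri10} S. Liu, L. Ying, and R. Srikant, ``Scheduling in multichannel wireless networks with flow-level dynamics,'' in \emph{Proc. ACM SIGMETRICS}, 2010.
\bibitem{SadVec} B. Sadiq and G. de Veciana, ``Throughput optimality of delay-driven MaxWeight scheduler for a wireless system with flow dynamics,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{LiErySri} B. Li, A. Eryilmaz, and R. Srikant, ``On the universality of age-based scheduling in wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2015.
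\bibitem{LanCheCai} X. Lan, Y. Chen, and L. Cai, ``Throughput-optimal H-QMW scheduling for hybrid wireless networks with persistent and dynamic flows,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, 2020.
\bibitem{Aye} U. Ayesta, M. Erausquin, M. Jonckheere, and I. M. Verloop, ``Scheduling in a random environment: stability and asymptotic optimality,'' arXiv:1101.5794, 2011.
\bibitem{Kim} J. Kim, B. Kim, J. Kim, and Y. H. Bae, ``Stability of flow-level scheduling with Markovian time-varying channels,'' \emph{Performance Evaluation}, vol. 70, pp. 148--159, 2013.
\bibitem{Sto} A. L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol. 14, 2004.
\bibitem{ErySri} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol. 72, 2012.
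\bibitem{HurVarMag} D. Hurtado-Lange, S. M. Varma, and S. T. Maguluri, ``Logarithmic heavy traffic error bounds in generalized switch and load balancing systems,'' arXiv:2003.07821, 2020.
\bibitem{LiKonWan} B. Li, X. Kong, and L. Wang, ``Optimal load-balancing for high-density wireless networks with flow-level dynamics,'' arXiv:1805.00158, 2018.
\bibitem{Kin} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{Bra} M. Bramson, ``State space collapse with application to heavy traffic limits for multiclass queueing networks,'' \emph{Queueing Systems}, vol. 30, 1998.
\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{Hof} J. Hoffmann-J{\o}rgensen, ``Sums of independent Banach space valued random variables,'' \emph{Studia Math.}, vol. 52, 1974.
\end{thebibliography}

\end{document}
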